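# On the Limits of Testing Counterfactual Fairness after Data Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal mechanisms are monotone, counterfactual fairness can be written as a conditional independence given preprocessed attributes. The preprocessing is unknown, however, and must be learned from the data under audit. We determine what can then be tested, and how fast, on every causal graph. Suppose that the mechanisms have smoothness $\alpha$, the largest number of parents of an attribute is $p\ge1$, and the decision rule is arbitrary. The smallest detectable unfairness is of order $(n\log n)^{-\alpha/(2\alpha+p)}$, against $n^{-1/2}$ with known preprocessing. Testing exact fairness is therefore as hard as estimating the amount of unfairness. The optimal test replaces each attribute by a signed density. Without smoothness, we characterize the unfair decisions that no valid test can detect. As soon as one attribute causes another, they include a rule that reverses every individual's decision when the individual's group is changed.

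## 1 Introduction

Lenders, employers and universities are increasingly asked to show that their decisions do not discriminate. An auditor typically holds records of a sensitive attribute $S$, other attributes $A$ and a decision $Y$. Counterfactual fairness (CF; Kusner et al., 2017) asks whether each person would have had the same chance of a favorable decision in another sensitive group, allowing for the changes this would have caused in $A$.

Chen, Lu, Song and Ghosh (2024) proposed the first formal test of CF. They preprocess each attribute by matching its quantiles across groups. Under conditions on the mechanism of $A$, CF becomes the independence of $Y$ and $S$ given the processed attributes, and they apply a conditional independence test. Their equivalence concerns the population preprocessing, while the test receives an estimate of it. Their preprocessing also treats the attributes separately.

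When attributes cause one another, the usual remedy is to match conditional quantiles along a causal graph (Johndrow and Lum, 2019; Plečko and Meinshausen, 2020; Fernandes Machado et al., 2024). Monotone mechanisms identify the counterfactuals in this setting (Nasr-Esfahany et al., 2023; De Lara and Ganassali, 2025), and the equivalence with conditional independence persists. Recent work gives finite-sample guarantees for enforcing CF (Generali Lince et al., 2026) and tests the assumed class of mechanisms (Braun et al., 2026). These results do not say whether a given decision process can be audited for CF, or how much data an audit needs.

The theory of conditional independence testing does not answer this either. The impossibility theorem of Shah and Peters (2020) and the rates of Neykov et al. (2021) concern an observed conditioning variable. Here that variable is independent of $S$, so observing it would leave an ordinary two-sample problem. The difficulty comes from having to learn it.

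### 1.1 Contributions

We find the minimax rate for testing CF on every causal graph with at least one edge, for every smoothness $\alpha>0$ and with no assumption on the decision rule (Theorems 1 and 2). The rate, including its logarithm, is
$$\varepsilon_n=(n\log n)^{-\alpha/(2\alpha+p)} .$$
It depends on the graph only through the maximal in-degree $p$. Nonparametric testing is usually polynomially easier than estimation. Here it gains only a logarithmic factor over the classical rate $n^{-\alpha/(2\alpha+p)}$ for estimating a function as smooth as the preprocessing (Stone, 1982).

We also determine exactly which violations of CF are detectable without smoothness (Theorem 3). If every non-root attribute descends from every root, the only testable consequence of CF is demographic parity given the ranks of the roots. This adds a statistical side to the debate on whether CF differs from parity (Rosenblatt and Witter, 2023; Silva, 2024).

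Several tools come from elsewhere. Rates with $n\log n$ in place of $n$ are known for estimating nonsmooth functionals, where unbiased estimation of an approximation is matched by a pair of nearly indistinguishable priors (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020). We follow that strategy. The new obstacle is that one prior must satisfy an exact identity between two functions, which we arrange through an aliasing construction. The Poisson product used below is a standard device in simulation (Beskos et al., 2006). Theorem 3 builds on the idea of Shah and Peters of hiding information in the low-order digits of a continuous variable, and on the link between testability and weak closure (Dembo and Peres, 1994; Boeken et al., 2026). Its arrays resemble those of Navascués and Wolfe (2020). Regression on conditional ranks was studied by Sen and Chaudhuri (2012).

## 2 Causal Model and Measures of Unfairness

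Let $S$ take values in a finite set $\mathcal S$ containing $0$ and $1$, let $A\in\mathbb R^d$, and let $Y$ be binary. Fix a directed acyclic graph $G$ on $\{1,\dots,d\}$, with parent sets $\mathrm{pa}(j)$ and $p=\max_j|\mathrm{pa}(j)|$. A *monotone model* on $G$ is a system
$$A_j=f_j(S,A_{\mathrm{pa}(j)},U_j),\qquad Y=f_Y(S,A,U_Y).$$
The variables $U_1,\dots,U_d,U_Y$ are independent, uniform on $[0,1]$ and independent of $S$. Each $f_j$ is strictly increasing in $U_j$ and produces a conditional density. The function $f_Y$ is only assumed measurable. The auditor knows $G$ and has $n$ independent records of $(A,Y)$ from each group.

**Example 1.** A lender records an examination score $A_1$ and an income $A_2$, with $A_1\to A_2$. Both may depend on the applicant's group. Then $U_1$ is the applicant's score rank within the group, and $U_2$ is the income rank among group members with the same score.

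Write $Y_s$ for the decision obtained by setting $S=s$ in all equations.

**Definition 1 (Counterfactual fairness).** A model is *fair* if the conditional distribution of $Y_s$ given $(S,A)$ is almost surely the same for all $s$.

Let $U=(U_1,\dots,U_d)$ and $m_s(u)=\mathbb P(Y_s=1\mid U=u)$. Since $(S,A)$ determines $U$, a model is fair exactly when the functions $m_s$ agree almost everywhere. We measure unfairness by
$$\Delta=\max_{s,s'}\sup_{t\in[0,1]^d}|H_s(t)-H_{s'}(t)|,\qquad H_s(t)=\mathbb E[Y_s\mathbf 1\{U\le t\}],$$
where the inequality is coordinatewise. Thus $\Delta=0$ if and only if the model is fair. Up to a factor $2^d$, it is the largest net share of the population that gains or loses approval within a subgroup defined by ranges of ranks. It remains meaningful for threshold rules, trees and other irregular decisions.

We also consider
$$\Delta_1=\max_{s,s'}\mathbb E|m_s(U)-m_{s'}(U)|,$$
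the population analogue of the CF-metric of Chen et al. (2024).

## 3 Preprocessing, Estimation, and Testing

Let $F_{js}(a\mid x)$ be the distribution function of $A_j$ given $S=s$ and $A_{\mathrm{pa}(j)}=x$. The ideal preprocessing returns
$$U_j=F_{jS}(A_j\mid A_{\mathrm{pa}(j)}),$$
and fairness is equivalent to $Y\perp S\mid U$. If $U$ were observed, sample averages would estimate $\Delta$ at rate $n^{-1/2}$. The same holds when $G$ has no edges, because empirical ranks then have uniform error of order $n^{-1/2}$.

In Sections 3.1 and 3.2 we assume $p\ge1$ and fix $\alpha>0$ and $L>1$.

**Condition 1 (Smooth mechanisms).** The attributes lie in $[0,1]$, and their conditional densities lie in $[1/L,L]$. For every $s$, every $j$ with a parent, and every $h$ with $1/h\in\mathbb N$, there are functions $\pi$ and $e$ such that
$$|F_{js}(a\mid x)-\pi(a,x)|\le e(x)\ \text{ for all }a,x,\qquad \int e(x)^2\,dx\le L^2h^{2\alpha},$$
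and $\pi(a,\cdot)$ is a polynomial of degree less than $\alpha$ on each cube of the grid of side $h$.

This is an integrated, Besov-type form of smoothness in the parents. By Taylor's theorem, the approximation requirement follows from a uniform $\alpha$-Hölder bound on $x\mapsto F_{js}(a\mid x)$.

Constants $c,C$ below depend only on $d,\alpha,L$ and $|\mathcal S|$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$, uniformly over models satisfying Condition 1.

### 3.1 Signed Preprocessing Algorithm

An estimated conditional rank is a noisy version of the true rank. We undo the blurring caused by this noise, on average, by allowing negative weights.

Fix a group and omit $s$. Give each root of $G$ an artificial parent, namely an independent uniform variable generated for each record. Let $X_j$ denote the parents of $j$. Its dimension is between $1$ and $p$, its density lies in $[L^{-d},L^d]$, and it is independent of $U_j$. For small constants $c_1$ and $\eta$ chosen below, set
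$$1/h=\big\lfloor(\eta n\log n)^{1/(2\alpha+p)}\big\rfloor,\qquad K=h^{-\alpha},\qquad k=c_1nh^p .$$
Then $h^\alpha\asymp\varepsilon_n$ and $k\asymp K^2/\log n$.

Split the records into $d+1$ parts of size $\lfloor n/(d+1)\rfloor$, and use part $j$ for attribute $j$. Divide the range of $X_j$ into cubes $Q$ of side $h$, called *cells*. Let $D$ be the dimension of the space of polynomials in $X_j$ of degree less than $\alpha$.

Group the records in each cell into consecutive blocks of size $D$. Rescale the cell to the unit cube, and keep a block if the matrix of monomials evaluated at its parent values has absolute determinant at least $c_0$. Here $c_0>0$ is fixed so that uniformly distributed points are kept with positive probability. For a kept block $b$, with Lagrange interpolation polynomials $\ell_{b1},\dots,\ell_{bD}$, put
$$\tilde F_b(a,x)=\sum_{l=1}^D\ell_{bl}(x)\,\mathbf 1\{A_j^{(bl)}\le a\},\qquad x\in Q .$$
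By Cramer's rule, $|\tilde F_b|\le\sum_l|\ell_{bl}|\le C_0$ for a constant $C_0$.

Fix a symmetric probability density $\psi$ whose characteristic function $\hat\psi$ is smooth and supported in $[-1,1]$.

**Definition 2 (Signed preprocessing).** Draw $N_Q\sim\mathrm{Poisson}(k)$ independently for all cells. For $x\in Q$, use the first $N_Q$ kept blocks of $Q$ to define
$$\Psi_j(v;a,x)=\frac1{2\pi}\int e^{-i\lambda v}\,\hat\psi(\lambda/K)\prod_{b=1}^{N_Q}\Big(1+\frac{i\lambda\tilde F_b(a,x)}{k}\Big)\,d\lambda,$$
$$W_j(t;a,x)=\int_{-\infty}^t\Psi_j(v;a,x)\,dv .$$

The function $\Psi_j$ is real and integrates to one, but it may be negative. We use $W_j(t;A_j,X_j)$ in place of the unobserved $\mathbf 1\{U_j\le t\}$.

**Algorithm 1 (Audit by signed preprocessing).**

1. In each group, construct $W_1,\dots,W_d$. If some cell has too few kept blocks, output $\hat\Delta=0$.
2. For $t\in\{0,1/n,\dots,1\}^d$, let $\hat H_s(t)$ be the average of $Y\prod_jW_j(t_j;A_j,X_j)$ over the last part of group $s$.
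3. Output $\hat\Delta=\max_{s,s',t}|\hat H_s(t)-\hat H_{s'}(t)|$.

**Theorem 1.** *There are constants $c_1,\eta,C_*,n_0$ such that, for all $n\ge n_0$ and every monotone model satisfying Condition 1,*
$$\mathbb P\big(|\hat\Delta-\Delta|>C_*\varepsilon_n\big)\le 1/n .$$
*Hence the test that rejects when $\hat\Delta>C_*\varepsilon_n$ has level $1/n$, and it has power at least $1-1/n$ whenever $\Delta>2C_*\varepsilon_n$.*

*Proof.* Each $H_s$ is 1-Lipschitz in each coordinate, and the grid has polynomial size. It therefore suffices to show, for a fixed group and a fixed $t$, that $|\hat H(t)-H(t)|\le Ch^\alpha$ except with negligible probability.

A cell has probability at least $ch^p$, and a block is kept with probability at least $c$. Choose $c_1$ small. By Chernoff's bound, except with negligible probability, every cell has at least $2k$ kept blocks and $N_Q\le2k$. We may thus analyze the algorithm as if the first $d$ parts were infinite. The kept blocks of a cell are then i.i.d., and distinct cells are independent.

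Let $\mathbb E_*$ denote expectation over a fresh record, with the preprocessing held fixed, and put
$$\tilde H=\mathbb E_*\Big[Y\prod_jW_j(t_j;A_j,X_j)\Big].$$
We omit $j$ when treating a single attribute.

*Step 1: localization.* Fix $(a,x)$ and write
$$y_b=\tilde F_b/k,\qquad \hat F=\sum_{b\le N_Q}y_b,\qquad \tau=K^2\sum_{b\le N_Q}y_b^2,$$
$$R(\lambda)=e^{-i\lambda\hat F}\prod_{b\le N_Q}(1+i\lambda y_b).$$
For real $|\lambda|\le K$ we have $|R|\le e^{\tau/2}$. The first three derivatives of $\log R$ are
$$\sum_b\frac{\lambda y_b^2}{1+i\lambda y_b},\qquad \sum_b\frac{y_b^2}{(1+i\lambda y_b)^2},\qquad \sum_b\frac{-2iy_b^3}{(1+i\lambda y_b)^3}.$$
For large $n$ we have $K|y_b|\le1$, so the $l$th of these is at most $2\tau K^{-l}$ in modulus. Consequently $|R^{(l)}|\le Ce^\tau K^{-l}$ for $0\le l\le3$. The direct bound and three integrations by parts give
$$|\Psi(v)|\le Ce^\tau K\,(1+K|v-\hat F|)^{-3}.$$
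Since $\int\Psi=1$, it follows that
$$|W(t)-\mathbf 1\{\hat F\le t\}|\le C_2e^\tau(1+K|t-\hat F|)^{-2}. \tag{1}$$

Now $\tau\le C_0^2K^2N_Q/k^2$ and $K^2/k\le(\eta/c_1)\log n$. The Poisson moment generating function shows that $\mathbb Ee^{2\tau}$, and hence $\mathbb EW^2$, is bounded by a power of $n$. Put
$$B=1+C_2\exp(2C_0^2K^2/k),$$
so that $|W|\le B$ when $N_Q\le2k$. Choose $\eta$ so small that, for large $n$,
$$B^d\le h^{-1/4}. \tag{2}$$

*Step 2: bias.* Let $\bar F=\mathbb E\tilde F_b$. Whether a block is kept depends only on its parent values, so
$$\bar F(a,x)=\mathbb E\sum_l\ell_{bl}(x)F(a\mid X^{(bl)}).$$
Interpolation reproduces $\pi(a,\cdot)$, and each parent value in a kept block has density at most $C/|Q|$. Therefore
$$|\bar F(a,x)-F(a\mid x)|\le\bar e(x):=e(x)+\frac C{|Q|}\int_Qe,\qquad \mathbb E_*\bar e(X)^2\le Ch^{2\alpha}. \tag{3}$$
For roots we can take $\bar e=0$.

The Poisson generating function gives the exact identity
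$$\mathbb E\prod_{b\le N_Q}(1+i\lambda\tilde F_b/k)=e^{i\lambda\bar F}.$$
Step 1 justifies Fubini's theorem, so $\mathbb EW(t;a,x)=\mathbb P(\bar F(a,x)+V/K\le t)$, where $V$ has density $\psi$. These means lie in $[0,1]$, and different attributes use independent data. Since $U_j$ is uniform and independent of $X_j$,
$$|\mathbb E\tilde H-H(t)|\le\sum_j\mathbb P\big(|U_j-t_j|\le\bar e_j(X_j)+|V|/K\big)\le Ch^\alpha. \tag{4}$$

*Step 3: the influence of one cell.* Let
$$\delta=k^{-1/2}\log n\asymp h^\alpha(\log n)^{3/2}.$$
Bernstein's inequality for compound Poisson sums gives $\mathbb P(|\hat F-\bar F|>\delta)\le2e^{-c\log^2n}$ at every $(a,x)$.

Call $Q$ *good* if $N_Q\le2k$ and a fresh record, conditioned to lie in $Q$, has $|\hat F-\bar F|>\delta$ with probability at most $\delta$. By Markov's inequality and a union bound, all cells are good except with negligible probability.

We claim that a good cell satisfies
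$$\mathbb E_*\big[\mathbf 1\{X\in Q\}\,|W(t)-\mathbf 1\{U\le t\}|\big]\le CB\gamma_Q, \tag{5}$$
where $\gamma_Q=\mathbb E_*[\mathbf 1\{X\in Q\}(\delta+\bar e(X))]$. There are three kinds of records.

- Those with $|\hat F-\bar F|>\delta$ form at most a fraction $\delta$ of the cell.
- Given $X$, those with $|U-t|\le2(\delta+\bar e(X))$ have probability at most $4(\delta+\bar e(X))$.
- For all others, (3) gives $|\hat F-U|\le|U-t|/2$. Then $\hat F$ and $U$ lie on the same side of $t$, and (1) bounds the integrand by $B(1+K|U-t|/2)^{-2}$. Its integral over $U$ is at most $4B/K\le CB\delta$.

Adding the three contributions proves (5). By Cauchy–Schwarz and (3),
$$\sum_Q\gamma_Q^2\le\max_Q\mathbb P(X\in Q)\;\mathbb E_*(\delta+\bar e(X))^2\le Ch\delta^2. \tag{6}$$

*Step 4: concentration.* Condition on all cells being good. The cells remain independent. The mean of $\tilde H$ changes by a negligible amount, because $\mathbb E\tilde H^2$ is bounded by a power of $n$.

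By (5), replacing the contents of one good cell by other good contents changes $\tilde H$ by at most $CB^d\gamma_Q$. McDiarmid's inequality, (2) and (6) show that, except with negligible probability, $\tilde H$ is within
$$B^dh^{1/2}\delta\log n\le Ch^{\alpha+1/4}(\log n)^{5/2}=o(h^\alpha)$$
of its mean.

Given the preprocessing, $\hat H(t)$ averages independent variables bounded by $B^d$, with mean $\tilde H$. By Hoeffding's inequality, $|\hat H(t)-\tilde H|\le B^dn^{-1/2}\log n$ except with negligible probability. This bound is $o(h^\alpha)$, since $n^{-1/2}\asymp h^{\alpha+p/2}(\log n)^{1/2}$. Together with (4), this completes the proof. ∎

An ordinary rank estimate from $k$ blocks has noise of order $k^{-1/2}$. Signed preprocessing resolves ranks down to $(k\log n)^{-1/2}$. The price is that the weights grow like a small power of $n$, and averaging over cells absorbs this growth.

### 3.2 Optimality of the Test

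Algorithm 1 estimates $\Delta$, which seems more than a test of $\Delta=0$ should need. Nevertheless, no test improves on its rate.

**Theorem 2.** *There is $c_*>0$ such that*
$$\inf_\phi\Big\{\sup_{\Delta=0}\mathbb E\phi+\sup_{\Delta\ge c_*\varepsilon_n}\mathbb E(1-\phi)\Big\}\longrightarrow1 .$$
*The infimum is over all tests, and the suprema are over monotone models on $G$ satisfying Condition 1.*

*Proof.* Choose an attribute $j$ with $p$ parents and write $X=A_{\mathrm{pa}(j)}$. In all models below, $A_l=U_l$ for $l\ne j$, and $A_j=U_j$ in every group except group 1. For a small constant $\kappa\le1$, set
$$1/h=\big\lceil(n\log n)^{1/(2\alpha+p)}\big\rceil,\qquad r=\kappa h^\alpha,\qquad M=\lceil\log n\rceil .$$

*Step 1: two families of models.* Fix smooth functions with values in $[0,1]$ as follows.

- $g$ has compact support in $(0,1)$ and equals one on $[1/4,3/4]$.
- $w$ is supported in $[1/3,2/3]$ and equals one near $1/2$.
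- $\rho$ has compact support in $(0,1)^p$ and equals one on $[1/4,3/4]^p$.
- $\sigma$ is supported in $[1/4,3/4]^p$ and is not identically zero.

Let $\rho_h$ and $\sigma_h$ consist of rescaled copies of $\rho$ and $\sigma$ in every cell $Q$ of side $h$. Given integers $J_Q$ with $|J_Q|\le2M$, define
$$F_{j1}(a\mid x)=a+rJ_Q\,\rho_h(x)g(a),\qquad x\in Q .$$
Since $rM\to0$, this is a distribution function with density $1+o(1)$. For an amplitude $\mu\in(0,1]$, let
$$m^\pm(u)=\frac12\pm\frac\mu4\,\sigma_h(u_{\mathrm{pa}(j)})\,w(u_j)\cos(\pi u_j/r).$$

In the *fair family*, every $J_Q$ is odd and $m_s=m^+$ for all $s$. In the *unfair family*, every $J_Q$ is even, $m_1=m^-$, and $m_s=m^+$ for $s\ne1$.

Integration by parts gives
$$\int_0^tw(u)\cos(\pi u/r)\,du=\frac r\pi\,w(t)\sin(\pi t/r)+O(r^2).$$
Also, $\int w(u)|\cos(\pi u/r)|\,du$ is bounded away from zero. So for large $n$ every member of the unfair family has
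$$\Delta\ge c\mu r,\qquad \Delta_1\ge c\mu. \tag{7}$$

*Step 2: a common likelihood.* The groups other than group 1 have the same law in all these models. In group 1, so do the attributes other than $A_j$.

Let $x\in Q$ and $\theta=rJ_Q$, and suppose $\sigma_h(x)\ne0$. If $a\in[1/4,3/4]$, then $F_{j1}(a\mid x)=a+\theta$. For other $a$ and large $n$, both $w(F_{j1}(a\mid x))$ and $w(a+\theta)$ vanish. Moreover,
$$\cos(\pi(a+\theta)/r)=(-1)^{J_Q}\cos(\pi a/r).$$
Hence in *both* families the density of $(A_j,Y)$, given the other attributes, is
$$q_{\theta,x}(a,y)=\{1+\theta\rho_h(x)g'(a)\}\Big\{\frac12-(2y-1)\frac\mu4\,\sigma_h(x)\,w(a+\theta)\cos(\pi a/r)\Big\}.$$
The families differ only in whether $\theta/r$ is odd or even.

Define $\tilde q_{\theta,x}$ by replacing $w(a+\theta)$ with its Taylor polynomial in $\theta$ of a fixed degree $N$. Choose $N$ so that $n(rM)^{N+1}\to0$. The replacement changes the law of the sample by $o(1)$ in total variation.

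The function $\tilde q_{\theta,x}$ is a polynomial in $\theta$, and it has total integral one for every complex $\theta$. It satisfies $\tilde q_{0,x}\ge1/4$, and $|\tilde q_{\theta,x}-\tilde q_{0,x}|\le C|\theta|$ for complex $|\theta|\le1$.

Condition on the values of $X$ in group 1. With probability tending to one, each cell contains at most $2nh^p$ records. For one such cell, let
$$\Lambda_\theta=\prod_i\frac{\tilde q_{\theta,X_i}}{\tilde q_{0,X_i}}$$
be the likelihood ratio of its records. Let $\|\cdot\|$ be the $L^2$ norm under $\theta=0$. The factors are independent with mean one, so $\|\Lambda_\theta\|^2\le\exp(Cnh^p|\theta|^2)$ for complex $|\theta|\le1$. Since $nh^pr^2\le\kappa^2/\log n$, a small enough $\kappa$ gives
$$\|\Lambda_{rz}\|\le e^{M/10}\qquad\text{for all complex }|z|\le3M. \tag{8}$$

*Step 3: priors that hide parity.* Consider the entire function
$$\omega(z)=\Big(\frac{\sin(z/6)}{z/6}\Big)^6e^{-z^2/M}.$$
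It is nonnegative on the real line, and
$$|\omega(x+iy)|\le\exp\{|y|+(y^2-x^2)/M\}.$$
Let $\Gamma$ be the rectangle with sides $\operatorname{Re}z=\pm(2M+1/2)$ and $\operatorname{Im}z=\pm M$. It lies in $|z|\le3M$. The residue theorem gives
$$\sum_{|l|\le2M}(-1)^l\omega(l)\Lambda_{rl}=\frac1{2i}\oint_\Gamma\frac{\omega(z)\Lambda_{rz}}{\sin\pi z}\,dz .$$

On the horizontal sides, $|\sin\pi z|\ge\sinh\pi M$. By (8), the integrand there has norm at most $Ce^{(2.1-\pi)M}\le Ce^{-M}$. On the vertical sides, $|\sin\pi z|=\cosh\pi y$, and the norm is at most $Ce^{-2.9M}$. Therefore
$$\Big\|\sum_{|l|\le2M}(-1)^l\omega(l)\Lambda_{rl}\Big\|\le CMe^{-M}. \tag{9}$$

Draw the $J_Q$ independently, with probabilities proportional to $\omega(l)$. Use the odd $l\in[-2M,2M]$ for the fair family and the even ones for the unfair family.

The even normalizing constant is at least $\omega(0)=1$. Applying the argument for (9) with $\Lambda\equiv1$ shows that the odd one differs from it by at most $CMe^{-M}$. The two mixture laws of a cell are thus within $CMe^{-M}$ in total variation. Cells are conditionally independent, so the two mixture laws of the whole sample are within
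$$Ch^{-p}Me^{-M}+o(1)=o(1).$$

*Step 4: smoothness.* Since $\omega(l)\le\min\{1,(6/l)^6\}$, both priors have fourth moments bounded uniformly in $n$. By Chebyshev's inequality, $h^p\sum_QJ_Q^2\le C$ with probability tending to one. On this event we check Condition 1 for a grid of side $h'$.

If $h'\ge h$, take $\pi(a,x)=a$. Then $\int e^2\le Cr^2\le C\kappa^2h'^{2\alpha}$.

If $h'<h$, use Taylor polynomials of degree $\lceil\alpha\rceil-1$. Let $J_Q^*$ be the largest $|J|$ over $Q$ and its neighboring cells. The error at a point of $Q$ is at most
$$Cr(h'/h)^{\lceil\alpha\rceil}J_Q^*\le C\kappa h'^\alpha J_Q^* .$$
Again $\int e^2\le C\kappa^2h'^{2\alpha}$.

For small $\kappa$, both priors therefore give probability $1-o(1)$ to models satisfying Condition 1. The sum of the two worst-case errors of any test is at least $1-o(1)$. Taking $\mu=1$ in (7) finishes the proof. ∎

The construction is a form of aliasing. A periodic approval pattern reveals how the ranks of two groups align only up to its period. Fairness depends on whether the displacement is an odd or an even number of half-periods, and the data cannot tell which.

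The obstruction persists for smooth decisions and for the CF-metric.

**Corollary 1.** *Let $\alpha\ge1$ and $\beta>0$. Require in addition that every $m_s-1/2$ lie in the unit $\beta$-Hölder ball. The conclusion of Theorem 2 then holds for the alternative $\Delta_1\ge c\,\varepsilon_n^\beta$, where $c>0$ may also depend on $\beta$.*

*Proof.* Since $r\le h$, derivatives of order $l\ge1$ of $m^\pm$ are $O(\mu r^{-l})$. Take $\mu$ to be a small multiple of $r^\beta$ and apply (7). ∎

With $U$ observed, this smooth problem is a two-sample problem and can be solved at separation $n^{-2\beta/(4\beta+d)}$ (Arias-Castro et al., 2018). By Corollary 1, unknown preprocessing costs a power of $n$ whenever $2p>\alpha(d+4\beta-4)$. For $\alpha=\beta=1$, this happens once some attribute has more than $d/2$ parents. No choice of conditional independence test avoids the loss.

### 3.3 Testing without Smoothness

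We now drop Condition 1 and allow any $G$. Let $\mathcal R$ be the set of roots. Let $\mathcal R(j)$ be the set of roots that are ancestors of $j$, with $\mathcal R(j)=\{j\}$ if $j$ is a root. Let $P_s$ be the law of $(A,Y)$ in group $s$.

**Definition 3 (Root explanation).** The family $(P_s)$ has a *root explanation* if there are independent uniform variables $(\xi_r)_{r\in\mathcal R}$ and measurable functions
$$A_j^s=g_j(s,\xi_{\mathcal R(j)}),\qquad Y=g(\xi_{\mathcal R}),$$
such that $(A^s,Y)\sim P_s$ for all $s$, and the rank $F_{rs}(A_r^s)$ of each root does not depend on $s$.

In such an explanation the decision is the same in all worlds, but monotonicity is kept only at the roots. One uniform variable can encode finitely many independent ones. So every fair monotone model has a root explanation: store each non-root $U_j$ in the source of a root ancestor, store $U_Y$ in any source, and set $Y=\mathbf 1\{U_Y<m_0(U)\}$.

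Fix a level $\alpha_0\in(0,1)$. A test is *valid* if it rejects with probability at most $\alpha_0$ under every fair monotone model on $G$.

**Theorem 3.** *Consider a monotone model on $G$ with group laws $(P_s)$.*

1. *If $(P_s)$ has a root explanation, then every valid test has power at most $\alpha_0$ against it, for every $n$.*
2. *There is a single sequence of valid tests whose power tends to one exponentially fast against every model without a root explanation.*

*Proof of part 1.* Draw $N$ independent copies of each source $\xi_r$. An index $i\in\{1,\dots,N\}^{\mathcal R}$ selects one copy of each source. Through the root explanation, it determines a decision $y(i)$ and values $a_j^s(i_{\mathcal R(j)})$.

Add an independent uniform $[0,\eta]$ perturbation to each non-root value. Almost surely, every map $i_{\mathcal R(j)}\mapsto a_j^s(i_{\mathcal R(j)})$ is now injective. For each root, its $N$ values have the same order in all groups. Let $E_\delta$ be the event that all gaps between values of each of these maps exceed $\delta$. For fixed $N$ and $\eta$, its probability tends to one as $\delta\to0$.

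Given these tables, generate an individual of group $s$ as follows.

- For a root $r$, let $I_r$ be the index of its $(\lfloor NU_r\rfloor+1)$th smallest value. Set $A_r=a_r^s(I_r)+\delta(NU_r-\lfloor NU_r\rfloor)$.
- For a non-root $j$, set $A_j=a_j^s(I_{\mathcal R(j)})+\delta U_j$.
- Set $Y=y(I)$.

On $E_\delta$ this is a monotone model on $G$. Indeed, each root is strictly increasing in its noise. Each attribute $A_l$, together with $s$, reveals $I_{\mathcal R(l)}$. For a non-root, $\mathcal R(j)=\bigcup_{l\in\mathrm{pa}(j)}\mathcal R(l)$, so $A_j$ is a function of $s$, its parents and $U_j$. At parent values that never occur, put $A_j=U_j$. The decision is a function of $(s,A)$, and the model is fair because $I$ does not depend on $s$.

Now sample $n$ individuals from each group and average over the tables. A valid test rejects with probability at most $\alpha_0+\mathbb P(E_\delta^c)$.

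Except with probability $d(n|\mathcal S|)^2/N$, no two individuals share any coordinate of $I$. Given indices with this property, the records use disjoint copies of all sources and perturbations. They are therefore independent draws from the $P_s$, with independent noise of size at most $\eta+\delta$ added to each attribute.

Since $A$ has a density and translation is continuous in $L^1$, the effect of this noise in total variation vanishes as $\eta+\delta\to0$. Let $\delta\to0$, then $\eta\to0$, then $N\to\infty$.

*Proof of part 2.* We first show that if families with root explanations converge weakly to $(P_s)$, then $(P_s)$ has one.

For each family, draw infinitely many copies of every source and form the array
$$Z(i)=\big((A^s(i))_s,\,Y(i)\big),\qquad i\in\mathbb N^{\mathcal R}.$$
These arrays are tight. Any subsequential limit inherits the following properties.

- (a) Its law is invariant under separate permutations of the index coordinates.
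- (b) Its diagonal entries are i.i.d., with $(A^s,Y)\sim P_s$.
- (c) $A_j^s(i)$ depends on $i$ only through $i_{\mathcal R(j)}$.
- (d) For each root, $(A_r^s(i)-A_r^s(i'))(A_r^{s'}(i)-A_r^{s'}(i'))\ge0$.

The Aldous–Hoover theorem (Kallenberg, 2005, Chapter 7) states that an array with property (a) and values in a Borel space has the law of
$$Z(i)=f\big((\zeta_{J,i_J})_{J\subseteq\mathcal R}\big)$$
for a measurable $f$ and independent uniform variables $\zeta_{J,i_J}$.

Given $\zeta_\emptyset$, the diagonal entries are i.i.d. By (b) and the law of large numbers, their conditional law almost surely equals their unconditional law. Fix a value of $\zeta_\emptyset$ for which this equality, (c) and (d) all hold.

Take indices $i,i'$ that agree exactly on $\mathcal R(j)$. Then $A_j^s(i)$ and $A_j^s(i')$ are conditionally i.i.d. given the variables $\zeta_{J,i_J}$ with $J\subseteq\mathcal R(j)$. By (c) they are equal, so they are functions of those variables alone.

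For a fixed $i$, store $\zeta_{J,i_J}$ in the source of the smallest root in $J$, for each nonempty $J$. The resulting sources are independent, and $A_j^s$ uses only sources in $\mathcal R(j)$. By (d) and continuity of the marginals, two independent copies of a root are almost surely ordered in the same way in all groups. Integrating over the second copy shows that $F_{rs}(A_r^s)$ does not depend on $s$. This is a root explanation.

To construct the test, define
$$\mathrm{dist}(P,P')=\max_s\sup_{a,y}\big|P_s(A\le a,Y=y)-P'_s(A\le a,Y=y)\big|.$$
The Vapnik–Chervonenkis bound and McDiarmid's inequality show that the empirical family $\hat P$ satisfies
$$\mathbb P\big(\mathrm{dist}(\hat P,P)>C_dn^{-1/2}+x\big)\le|\mathcal S|e^{-2nx^2}. \tag{10}$$
Reject when the distance from $\hat P$ to the set of fair families exceeds
$$\Big(C_d+\sqrt{\log(|\mathcal S|/\alpha_0)/2}\,\Big)\,n^{-1/2}.$$
By (10), this test is valid. Convergence in $\mathrm{dist}$ implies weak convergence, so a family without a root explanation is at positive distance from the fair families. Then (10) gives an exponentially small type II error. ∎

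## 4 Consequences for Particular Graphs

Say that a model satisfies *root parity* if $Y\perp S\mid U_{\mathcal R}$. Every model with a root explanation satisfies it, because the law of $(U_{\mathcal R},Y)$ is then the same in all groups. Root parity is the hypothesis obtained by applying marginal preprocessing to the roots and discarding the other attributes.

**Corollary 2.** *In the setting of Theorem 3:*

1. *Every unfair model is detectable if and only if $G$ has no edges. If $G$ has an edge, some model with $\Delta_1=1$ is undetectable.*
2. *The detectable models are exactly those violating root parity if and only if every non-root descends from every root.*

*Proof.* Without edges, root parity is fairness. Otherwise let $j$ be a non-root and take $A=U$ in all groups. Let $Y=\mathbf 1\{A_j\le1/2\}$ in group 1, and $Y=\mathbf 1\{A_j>1/2\}$ in the other groups. Then $\Delta_1=1$. A root explanation is obtained by using $1-U_j$ in place of $U_j$ in group 1. This proves part 1.

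Suppose that every non-root descends from every root and that root parity holds. Generate the root ranks, and then generate $Y$ from its common conditional law given those ranks. In each group, generate the non-roots from their conditional law given the roots and $Y$. Storing the additional randomness in one source gives a root explanation.

Conversely, suppose that a non-root $j$ does not descend from a root $r$. Take $A=U$. With $\oplus$ denoting addition modulo two, let
$$Y=\mathbf 1\{A_j>1/2\}\oplus\mathbf 1\{A_r>1/2\}$$
in group 1, and $Y=\mathbf 1\{A_j>1/2\}$ in the other groups. Root parity holds, with conditional approval probability $1/2$. A root explanation would give
$$\mathbf 1\{A_r^1>1/2\}=\mathbf 1\{A_j^0>1/2\}\oplus\mathbf 1\{A_j^1>1/2\}.$$
The left side is a nonconstant function of $\xi_r$, and the right side is independent of $\xi_r$. This is impossible. ∎

**Example 1 (continued).** Without a smoothness bound, an auditor can test whether approval rates agree at equal score ranks. No further consequence of CF is testable, although the model identifies every applicant's counterfactual income. With a known Lipschitz bound on how the income distribution depends on the score, and the density bounds of Condition 1, every violation becomes detectable. The optimal separation over Condition 1 with $\alpha=1$ is $(n\log n)^{-1/3}$.

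## 5 Discussion

Identification of counterfactuals does not by itself make counterfactual fairness testable. Without smoothness, monotonicity away from the roots adds nothing to what a valid audit can detect. With smoothness, the attribute with the most parents sets the sample size, and testing exact fairness costs as much as estimating $\Delta$.

The results have some limits. The exact logarithm refers to the integrated smoothness of Condition 1. For a uniform Hölder class, Theorem 1 still applies, and the proof of Theorem 2 with $r=\kappa h^\alpha/M$ gives the lower bound $c\,\varepsilon_n/\log n$. Corollary 1 is a lower bound only. Algorithm 1 needs $\alpha$ and $L$ as inputs, its constants are not optimized, and we have not studied it numerically. Discrete attributes and continuous sensitive attributes are not covered.
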